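# Efficiently Learning Social Networks with Two Suppressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many agents an experiment must control in order to learn a hidden independent cascade network, when each experiment reveals one random bit at one output agent. We give a polynomial-time algorithm that never suppresses more than two agents and returns a network predicting the effect of every set of activations to within $\epsilon$. It makes no assumption about cycles, depth, degrees or edge probabilities. More generally, $s+2$ suppressions suffice to predict all experiments with $s$ suppressions. For networks of expected out-degree $d$, we learn the entire behavior with queries of size $O(d+\log(n/\epsilon))$, and we show that size $d$ is not enough. A lower bound shows that the number of these queries is optimal up to a polynomial. Finally, we learn every linear threshold network in polynomial time from nonadaptive queries of size three.

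*Key words:* value injection queries, independent cascades, query size, active learning

## 1. Introduction

Much of what we know about influence in a population comes from experiments. We persuade a few individuals, prevent a few others from taking part, and watch some outcome. An experimenter can rarely control more than a small part of the population, and each trial gives a single noisy observation. We ask whether such experiments are enough to learn a large network.

The value injection model of Angluin, Aspnes, Chen and Wu [3] makes this question precise. A learner fixes the values of some nodes and observes only the output node. Angluin, Aspnes and Reyzin [4] brought this model to the **independent cascade** networks studied by Kempe, Kleinberg and Tardos [10]. They proved that $\Theta(n^2)$ queries are necessary and sufficient when each query returns the exact probability that the output is activated.

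Their algorithm leaves one path free and suppresses the rest of the network, so a query may control almost all $n$ agents. It also depends on exact answers. They construct networks in which an agent has constant influence on the output, while its influence along any single path is superpolynomially small. Among their open problems, they ask for algorithms that work with non-exact queries, for the restrictions on query size under which learning remains possible, and for other learnable classes of cyclic networks.

Our main result is that **two suppressions per query suffice to learn, in polynomial time and from one-bit answers, the influence of every set of agents on the output of an arbitrary network**. The guarantee holds for all sets simultaneously, and the hypothesis is itself an independent cascade network.

We also answer the question about query size in terms of the expected out-degree $d$. The size needed to learn the entire behavior lies between $d+1$ and $O(d+\log(n/\epsilon))$. When edge probabilities are bounded away from 1, polynomially many queries of this size suffice exactly when $d=O(\log n)$.

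The closest earlier result for one-bit queries is due to Angluin et al. [2]. They learn acyclic Boolean probabilistic circuits of constant fan-in and logarithmic depth, with no restriction on query size. Other work on cascades observes every agent. Netrapalli and Sanghavi [13] and Zhang et al. [15] infer networks from activation times. Narasimhan, Parkes and Singer [12] bound the sample complexity of learning influence from final active sets, and give efficient algorithms when times are observed as well. Amin, Heidari and Kearns [1] learn trees from final active sets.

Small experiments have been studied in two related models. Hyttinen, Eberhardt and Hoyer [8] identify acyclic noisy-OR models from single interventions, given the joint distribution of the observed variables. Gupta and Hsu [7] identify Markov chain choice models from exact probabilities for assortments of sizes two and three. To our knowledge, no earlier polynomial-time algorithm achieves our main guarantee, even with queries of unrestricted size.

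Our method does not isolate paths. To test a guess for the edges leaving an agent $u$, we suppress $u$ and activate the agents that it would have activated according to the guess. Comparing this imitation with the real $u$ gives the gradient of a convex function. A good imitation can still have the wrong edges. We show, using dominator trees, that an imitation which stays good under one further suppression is nearly right on every edge that matters. The remaining edges can safely be given probability 1.

Section 2 defines the model. Section 3 proves the main theorem. Section 4 learns the entire behavior of networks of bounded expected out-degree, and Section 5 gives the lower bounds. Section 6 treats linear threshold networks, and Section 7 lists open problems.

## 2. Model

### 2.1. Social Networks

A **social network** $S$ has a set $V$ of $n\ge2$ agents, including an **output agent** $r$. For each $u\ne r$ and $v\ne u$, the edge $(u,v)$ is **open** with probability $p_{uv}\in[0,1]$, independently of all other edges. Edges leaving $r$ cannot affect the output, so we omit them. The **expected out-degree** of $S$ is $\max_u\sum_v p_{uv}$.

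The **rate** of an edge is $w_{uv}=-\ln(1-p_{uv})\in[0,\infty]$, and $w_u$ is the vector of rates of edges leaving $u$. For a vector $z$ and a set $X$, let $z(X)=\sum_{x\in X}z_x$. Thus $u$ has no open edge into a fixed set $X$ with probability $e^{-w_u(X)}$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

### 2.2. Experiments and Queries

An **experiment** is a pair $(A,B)$ of disjoint subsets of $V-r$. The agents in $A$ are **activated**, those in $B$ are **suppressed**, and the others are free. Its **size** is $|A|+|B|$.

Let $R_B$ be the random set of agents that have an open path to $r$ containing no agent of $B$. It always contains $r$. This is the reverse reachable set familiar from influence maximization [6]. The output is activated with probability

$$S(A,B)=\Pr[A\cap R_B\ne\emptyset]. \tag{1}$$

A **query** $Q(A,B)$ returns one independent bit with mean $S(A,B)$. An **exact query** returns $S(A,B)$ itself. Our queries are not exact unless we say so.

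We also use (1) when $A$ meets $B$ or contains $r$. In the first case suppression takes precedence. In the second the answer is 1 and no query is needed.

The model of [4] also lets an agent be fixed to a fractional value, which means activating or suppressing it at random. Such experiments are mixtures of ours. All our results extend to them if every agent fixed below 1 is counted as suppressed.

### 2.3. The Learning Problem

Networks $S$ and $\hat S$ with the same agents and output are **$(s,\epsilon)$-equivalent** if

$$|S(A,B)-\hat S(A,B)|\le\epsilon\qquad\text{for all $A$ and all $B$ with $|B|\le s$.}$$

The case $s=0$ asks for the influence of every set of agents on the output. The case $s=n$ is the **$\epsilon$-behavioral equivalence** of [4].

The learner is given $V$, $r$, parameters $\epsilon,\delta\in(0,1/2)$, and the parameters of the class containing the target. It must succeed with probability at least $1-\delta$. We count real arithmetic and the toss of a biased coin at unit cost.

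### 2.4. Example: $S_1$

The network $S_1$ has agents $a_1,a_2,r$ and three edges of positive probability:

$$p_{a_1r}=\tfrac12,\qquad p_{a_2r}=\tfrac13,\qquad p_{a_2a_1}=\tfrac12 .$$

Activating either $a_1$ or $a_2$ alone gives output probability $1/2$. Activating both gives $2/3$. Hence $S_1$ agrees, on all experiments without suppressions, with the network $S_1'$ obtained by exchanging $a_1$ and $a_2$. One suppression separates them, since $S_1(\{a_2\},\{a_1\})=1/3$ and $S_1'(\{a_2\},\{a_1\})=1/2$.

## 3. General Social Networks

This section is devoted to the main theorem. The choice $d=n$ is valid for every network, and the bound on the number of queries does not depend on $d$.

**Theorem 1.** *Let $s\ge0$ and $d\ge1$. Any social network of expected out-degree at most $d$ can be learned to $(s,\epsilon)$-equivalence with queries that suppress at most $s+2$ agents and activate $O(d\log(n/\epsilon))$ agents. The algorithm makes $\tilde O(n^{s+16}/\epsilon^4)$ queries and runs in time polynomial in this bound.*

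Here $\tilde O$ hides a polynomial in $\log(n^{s+1}/(\epsilon\delta))$.

We first determine how accurately each edge must be known. We then define a convex loss that can be estimated by queries, show that small loss gives this accuracy, and minimize the loss.

### 3.1. Exposed Edges

For $u\notin B$, define the **exposure** of the edge $(u,v)$ under $B$ by

$$J_{uv}(B)=\Pr[u\notin R_B,\ v\in R_B]=S(\{u,v\},B)-S(\{u\},B).$$

For $u\in B$, set $J_{uv}(B)=0$. Exposures can be estimated directly by queries.

The next lemma bounds the cost of overestimating edges. It resembles the smoothness bounds used for optimistic estimates in influence bandits [14]. We need a form in which the coefficients can be measured at the output alone.

**Lemma 2.** *Suppose $\hat S$ has rates $\hat w_{uv}\ge w_{uv}$ on all edges. Let $\theta_{uv}=\min(1,\hat w_{uv}-w_{uv})$, with $\theta_{uv}=0$ when both rates are infinite. Then for every experiment $(A,B)$,*

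$$0\le \hat S(A,B)-S(A,B)\le\sum_{(u,v)}J_{uv}(B)\,\theta_{uv}.$$

*Proof.* Generate the open edges of $\hat S$ by taking those of $S$ and adding each edge $(u,v)$ independently with probability $1-e^{-(\hat w_{uv}-w_{uv})}\le\theta_{uv}$. Nothing is added when both rates are infinite. Then $\hat R_B\supseteq R_B$.

If the two sets differ, take an open path in $\hat S$ from $\hat R_B\setminus R_B$ to $r$ that avoids $B$. It contains an edge $(u,v)$ with $u\notin R_B\cup B$ and $v\in R_B$. This edge cannot be open in $S$, so it was added. The added edges are independent of $R_B$, and a union bound completes the proof. $\square$

### 3.2. Imitating an Agent

Fix $u\ne r$. A **guess** for $w_u$ is a vector $z\in[0,\infty)^{V-u}$. Let $N_z$ be a random set containing each $x\in V-u$ independently with probability $1-e^{-z_x}$.

**Lemma 3.** *Let $C\subseteq V\setminus\{r,u\}$, let $R=R_{C+u}$, and let $v\ne u$. Then*

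$$S(\{u,v\},C)-S(\{u\},C)=E\big[e^{-w_u(R)}\mathbf 1\{v\in R\}\big], \tag{2}$$

$$E\big[S(N_z+v,C+u)-S(N_z,C+u)\big]=E\big[e^{-z(R)}\mathbf 1\{v\in R\}\big], \tag{3}$$

$$E\big[1-S(N_z,C+u)\big]=E\big[e^{-z(R)}\big]. \tag{4}$$

*Proof.* The set $R$ is independent of the edges leaving $u$. We have $u\in R_C$ exactly when $u$ has an open edge into $R$. When $u\notin R_C$, no open path to $r$ that avoids $C$ passes through $u$, so $R_C=R$.

The left side of (2) is $\Pr[u\notin R_C,\ v\in R_C]$. It therefore equals the probability that $v\in R$ and $u$ has no open edge into $R$. Conditioning on $R$ gives (2).

By (1), the left sides of (3) and (4) are $\Pr[N_z\cap R=\emptyset,\ v\in R]$ and $\Pr[N_z\cap R=\emptyset]$. Conditioning on $R$ again gives the result. $\square$

Now also fix $B\subseteq V\setminus\{r,u\}$, and draw a random **context** $C$ as follows. For each $x\notin B\cup\{r,u\}$, take $C=B+x$ with probability $1/(2n)$. With the remaining probability, which is at least $1/2$, take $C=B$. From now on $R$ denotes $R_{C+u}$, and expectations involving $R$ are over both the context and the edges.

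For $q\in[0,1]$ and $q'\in(0,1]$, let $\phi(q,q')=q\ln(q/q')-q+q'$, where $0\ln0=0$. Define the **loss** of a guess by

$$L(z)=E\,\phi\big(e^{-w_u(R)},e^{-z(R)}\big).$$

This is the matching loss for a single neuron, from Auer, Herbster and Warmuth [5]; see also Kakade et al. [9]. In their setting the learner sees the neuron's input. Here the input $R$ is never observed, and Lemma 3 takes the place of those observations.

As a function of $q$, the function $\phi$ and its first derivative vanish at $q'$, and its second derivative is $1/q\ge1$. Hence $\phi(q,q')\ge(q-q')^2/2$. By the Cauchy–Schwarz inequality,

$$E\big|e^{-w_u(R)}-e^{-z(R)}\big|\le\sqrt{2L(z)}. \tag{5}$$

Expanding the definition gives

$$L(z)=L_0+E\big[e^{-z(R)}\big]+\sum_{v\ne u}z_v\,E\big[e^{-w_u(R)}\mathbf 1\{v\in R\}\big], \tag{6}$$

where $L_0$ is finite and independent of $z$. So $L$ is convex, and $\partial L/\partial z_v$ is (2) minus (3), averaged over the context.

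### 3.3. Isolating an Edge

Inequality (5) concerns sums of rates over $R$, and errors in a sum can cancel. We cannot prevent this by making $R$ small, since that could take many suppressions. The next lemma shows that the single extra suppression in the context already rules out cancellation.

We use one fact about dominators [11]. Consider a directed graph in which every vertex has a path to $r$. Say that $x$ **dominates** $y$ if every path from $y$ to $r$ contains $x$. Then there is a tree on the vertices, rooted at $r$, in which the subtree rooted at $x$ consists of exactly the vertices dominated by $x$.

**Lemma 4.** *For every guess $z$ and every $v\ne u$,*

$$J_{uv}(B)\cdot\min(1,|w_{uv}-z_v|)\le 6n\sqrt{L(z)}.$$

*Proof.* Fix the states of all edges not incident to $u$. Let $W=R_{B+u}$ and $q=e^{-w_u(W)}$. For $x\in W-r$, let $W_x=R_{B+u+x}$, which is a subset of $W$. Put

$$\mathrm{err}(X)=\big|e^{-w_u(X)}-e^{-z(X)}\big|,\qquad \mathcal E=n\cdot\mathrm{err}(W)+\sum_{x\in W-r}\mathrm{err}(W_x).$$

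We claim that if $v\in W$, then

$$q\cdot\min(1,|w_{uv}-z_v|)\le2\mathcal E. \tag{7}$$

This is immediate when $\mathcal E\ge q/2$, so assume $\mathcal E<q/2$. Then $q>0$, and $\Delta_x=w_{ux}-z_x$ is finite for all $x\in W$.

Let $X$ be $W$ or one of the sets $W_x$. Since $X\subseteq W$, we have $e^{-w_u(X)}\ge q$. Since $\mathrm{err}(X)<q/2$, we also have $e^{-z(X)}\ge q/2$. The logarithm is $(2/q)$-Lipschitz on $[q/2,1]$, so

$$|\Delta(X)|\le(2/q)\,\mathrm{err}(X). \tag{8}$$

Consider the dominator tree of the open subgraph induced on $W$, and let $T_x$ be the vertex set of its subtree rooted at $x$. Every open path to $r$ that avoids $B+u$ lies inside $W$. Therefore $T_r=W$, and $T_x=W\setminus W_x$ for $x\ne r$.

The subtree at $v$ is the disjoint union of $\{v\}$ and the subtrees at its children. Hence

$$\Delta_v=\Delta(T_v)-\sum_{x\text{ a child of }v}\Delta(T_x).$$

Together with (8), this gives

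$$|\Delta_v|\le\sum_{x\in W}|\Delta(T_x)|\le n|\Delta(W)|+\sum_{x\in W-r}|\Delta(W_x)|\le\frac{2\mathcal E}{q},$$

which proves (7).

Now average over the edges. By (2) with $C=B$, we have $E[q\,\mathbf 1\{v\in W\}]=J_{uv}(B)$. By the distribution of the context and (5),

$$E[\mathcal E]\le 2n\,E[\mathrm{err}(R)]\le2n\sqrt{2L(z)}.$$

The lemma follows from (7), because $4\sqrt2<6$. $\square$

The dominator tree changes from one trial to the next, and the learner never sees it. This does no harm, because the same inequality (7) holds for every tree.

### 3.4. Minimizing the Loss

The subroutine **Fit-Agent** minimizes $L$ while keeping the imitations small. It takes an accuracy $\eta\in(0,1)$, a failure probability $\gamma\in(0,1/2)$, an integer $h\ge0$ and a real $D\ge0$. Theorem 1 uses only $h=0$; the general case is needed in Section 4. Set

$$\alpha=\Big(\frac{\eta}{20n}\Big)^2,\quad \Lambda=\Big\lceil\ln\frac1\alpha\Big\rceil,\quad \tau=\Big\lceil\frac{2n\Lambda}{\alpha}\Big\rceil^2,\quad t=\Big\lceil\max\Big(6D,\log_2\frac{n\Lambda}{\alpha}\Big)\Big\rceil .$$

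Let $\bar w_u$ be the vector of truncated rates $\min(w_{uv},\Lambda)$. For $H\subseteq V-u$, define the convex set

$$K_H=\Big\{z\in[0,\Lambda]^{V-u}:\ \sum_{v\notin H}z_v\le D\Big\}.$$

Call $u$ **feasible** if $\bar w_u\in K_H$ for some $H$ with $|H|\le h$.

For $z\in K_H$ we use three probes. Each call draws a fresh context $C$ and, if needed, a fresh set $N=N_z$.

- $\mathrm{Real}(v)$ returns $Q(\{u,v\},C)-Q(\{u\},C)$.
- $\mathrm{Imitate}(z,v)$ returns $Q(N+v,C+u)-Q(N,C+u)$.
- $\mathrm{Miss}(z)$ returns $1-Q(N,C+u)$.

If $|N\setminus H|>t$, the last two probes return 0 without making a query.

**Algorithm 1** The Subroutine Fit-Agent(Agent $u$, Suppressed Set $B$)

```
for each H ⊆ V − u with |H| ≤ h do
  repeat ⌈log₂(2/γ)⌉ times
    Let z[1] = 0.
    for i = 1, ..., τ do
      Let g[i] have coordinates Real(v) − Imitate(z[i], v), for v ≠ u.
      Let z[i+1] be the Euclidean projection onto K_H of
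          z[i] − (Λ / (2√τ)) g[i].
    end for
    Record the average of z[1], ..., z[τ] as a candidate, with its set H.
  end repeat
end for
Score each candidate z by averaging independent copies of
    Miss(z) + Σ_v z_v Real(v).
Return the candidate with the smallest score.
```

**Lemma 5.** *If $u$ is feasible, then with probability at least $1-\gamma$, Fit-Agent returns a guess $z$ such that*

$$J_{uv}(B)\cdot\min(1,|w_{uv}-z_v|)\le\eta\qquad\text{for all }v\ne u.$$

*It makes $O\big(n^{h+7}\eta^{-4}\Lambda^2\log^2(n^{h+1}/\gamma)\big)$ queries and runs in time polynomial in this bound. Each query suppresses at most $|B|+2$ agents and activates at most $h+t+1$.*

*Proof.* The bounds on each query follow from the definition of the probes.

For $z\in K_H$, the size of $N_z\setminus H$ is a sum of independent indicators whose means sum to at most $D$. Hence

$$\Pr[|N_z\setminus H|>t]\le\frac{D^t}{t!}\le\Big(\frac{eD}{t}\Big)^t\le2^{-t}\le\frac{\alpha}{n\Lambda}.$$

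Given $C$ and $N$, each probe would have mean in $[0,1]$ without the cutoff. So the cutoff changes its mean by at most $\alpha/(n\Lambda)$. Write $z^i$ and $g^i$ for the vectors in iteration $i$. By Lemma 3 and (6), each coordinate of $E[g^i\mid z^i]$ is within $\alpha/(n\Lambda)$ of the same coordinate of $\nabla L(z^i)$.

Consider a run in which $\bar w_u\in K_H$. We use the standard analysis of projected gradient descent [16], with step $\lambda=\Lambda/(2\sqrt\tau)$. Projection does not increase the distance to $\bar w_u$, so

$$\|z^{i+1}-\bar w_u\|^2\le\|z^i-\bar w_u\|^2-2\lambda\langle g^i,z^i-\bar w_u\rangle+\lambda^2\|g^i\|^2 .$$

We have $\|\bar w_u\|^2\le n\Lambda^2$ and $\|g^i\|^2\le4n$. Summing over $i$ gives

$$\frac1\tau\sum_{i=1}^\tau\langle g^i,z^i-\bar w_u\rangle\le\frac{2n\Lambda}{\sqrt\tau}\le\alpha .$$

Since $\|z^i-\bar w_u\|_1\le n\Lambda$, replacing $g^i$ by $\nabla L(z^i)$ changes the expectation of the left side by at most $\alpha$. By convexity, the candidate $z$ from this run satisfies

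$$E[L(z)]\le L(\bar w_u)+2\alpha.$$

Next we bound $L(\bar w_u)$. If no rate into $R$ was truncated, the two arguments of $\phi$ are equal and $\phi=0$. Otherwise they satisfy $q\le q'\le e^{-\Lambda}$, and then $\phi(q,q')\le q'\le\alpha$. So $L(\bar w_u)\le\alpha$ and $E[L(z)]\le3\alpha$.

Since $L\ge0$, Markov's inequality gives $L(z)\le6\alpha$ with probability at least $1/2$. With probability at least $1-\gamma/2$, one of the repeated runs produces such a candidate.

There are $M\le n^h\lceil\log_2(2/\gamma)\rceil$ candidates. Each copy of a score lies in $[-n\Lambda,n\Lambda]$, and by (6) its mean is within $\alpha$ of $L(z)-L_0$. We average $O(n^2\Lambda^2\alpha^{-2}\log(M/\gamma))$ copies. By Hoeffding's inequality, with probability at least $1-\gamma/2$ every score is within $2\alpha$ of $L(z)-L_0$.

The returned candidate then has loss at most $10\alpha$. Lemma 4 gives the stated accuracy, since $6n\sqrt{10\alpha}\le\eta$.

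Each gradient and each copy of a score takes $O(n)$ queries, which gives the query bound. Projection onto $K_H$ is a convex quadratic program and takes polynomial time. $\square$

### 3.5. Arbitrary Social Networks

Algorithm 2 estimates each edge under the suppressed set that appears to expose it most. It then rounds the estimate upward so that Lemma 2 applies.

**Algorithm 2** Learning with Few Suppressions (Parameters $s,\eta,h,D$)

```
for each agent u ≠ r do
  for each B ⊆ V − {r, u} with |B| ≤ s do
    Let z^B = Fit-Agent(u, B).
    For each v ≠ u, estimate J_uv(B) to within η by repeated queries.
  end for
  for each v ≠ u do
    Choose B with the largest estimate of J_uv(B). Call this estimate j.
    if j ≤ 4η then let ŵ_uv = ∞
    else let ŵ_uv = z^B_v + η / (j − η).
  end for
end for
Output the network Ŝ with rates ŵ.
```

There are at most $n^{s+1}$ calls to Fit-Agent, and we run each with $\gamma=\delta/(2n^{s+1})$. We spend $O(\eta^{-2}\log(n^{s+2}/\delta))$ queries on each exposure, so that all these estimates are accurate with probability at least $1-\delta/2$.

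**Lemma 6.** *Suppose every agent other than $r$ is feasible. With probability at least $1-\delta$, every edge $(u,v)$ satisfies $\hat w_{uv}\ge w_{uv}$ and*

$$J_{uv}(B')\,\theta_{uv}\le5\eta\qquad\text{for all $B'$ with $|B'|\le s$,}$$

*where $\theta_{uv}$ is as in Lemma 2.*

*Proof.* Assume that all estimates and all calls succeed. Fix an edge, and let $B$ and $j$ be as in the algorithm. Then $J_{uv}(B)\ge j-\eta$, and $J_{uv}(B')\le j+\eta$ whenever $|B'|\le s$.

If $j\le4\eta$, then $\hat w_{uv}=\infty$ and $J_{uv}(B')\le5\eta$, so both claims hold.

If $j>4\eta$, Lemma 5 gives

$$\min(1,|w_{uv}-z^B_v|)\le\frac{\eta}{j-\eta}<1.$$

Thus $0\le\hat w_{uv}-w_{uv}\le2\eta/(j-\eta)$, and

$$J_{uv}(B')\,\theta_{uv}\le2\eta\,\frac{j+\eta}{j-\eta}\le\frac{10}{3}\eta. \qquad\square$$

*Proof of Theorem 1.* Run Algorithm 2 with $\eta=\epsilon/(5n^2)$, $h=0$ and $D=d(\Lambda+1)$. The inequality $1-e^{-x}\ge x/(1+x)$ for $x\ge0$ gives

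$$p_{uv}\ge1-e^{-\bar w_{uv}}\ge\frac{\bar w_{uv}}{\Lambda+1}.$$

So $\sum_v\bar w_{uv}\le D$, and every agent is feasible. Lemmas 2 and 6 now give

$$0\le\hat S(A,B)-S(A,B)\le5n^2\eta=\epsilon$$

for all $A$ and all $B$ with $|B|\le s$.

We have $\Lambda=O(\log(n/\epsilon))$, and hence $t=O(d\log(n/\epsilon))$. By Lemma 5, each query has the stated size. The total number of queries is $\tilde O(n^{s+1}\cdot n^7\eta^{-4})=\tilde O(n^{s+16}/\epsilon^4)$. $\square$

In particular, the case $s=0$ predicts the experiment of [4, Theorem 6] whose effect no single excitation path can detect with polynomially many queries.

## 4. Bounded Expected Out-Degree

We now ask when small queries predict all experiments, including those that suppress most of the network.

Call $S$ an **$(h,D)$-network** if every $u\ne r$ has a set $H_u\subseteq V-u$ with

$$|H_u|\le h\qquad\text{and}\qquad\sum_{v\notin H_u}w_{uv}\le D.$$

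Edges into $H_u$ may have any probability, including 1. The learner does not know the sets $H_u$. These networks may be dense and cyclic, and may have any depth.

**Theorem 7.** *Any $(h,D)$-network can be learned to $\epsilon$-behavioral equivalence with queries that suppress at most $h+2$ agents and activate $O(h+D+\log(n/\epsilon))$ agents. The time and the number of queries are $n^{O(h)}e^{O(D)}\,\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

The reason is that an edge exposed by a large suppressed set is also exposed by a small one.

**Lemma 8.** *In an $(h,D)$-network, for every edge $(u,v)$ and every $B\subseteq V-r$,*

$$J_{uv}(B)\le e^D\sum_{B'\subseteq H_u-r}J_{uv}(B').$$

*Proof.* We may assume $u\notin B$. Fix the states of the edges not incident to $u$. Let $W=R_{B+u}$, let $B^*=H_u\setminus W$, and let $W^*=R_{B^*+u}$. Note that $r\notin B^*$.

Every agent of $W$ reaches $r$ by an open path inside $W$, and $W$ is disjoint from $B^*+u$. So $W\subseteq W^*$. Moreover, $W^*\setminus W$ contains no agent of $H_u$, so $w_u(W^*)\le w_u(W)+D$. It follows that

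$$e^{-w_u(W)}\mathbf 1\{v\in W\}\le e^D\sum_{B'\subseteq H_u-r}e^{-w_u(R_{B'+u})}\mathbf 1\{v\in R_{B'+u}\},$$

since the term $B'=B^*$ already suffices. Take expectations and apply (2). $\square$

*Proof of Theorem 7.* Run Algorithm 2 with the given $h$ and $D$, with $s=h$, and with $\eta=\epsilon/(5n^22^he^D)$. Each $u$ is feasible, using $H=H_u$.

By Lemmas 6 and 8, every edge satisfies $J_{uv}(B)\theta_{uv}\le\epsilon/n^2$ for every $B$. Lemma 2 then gives $\epsilon$-behavioral equivalence. Both $\Lambda$ and $t$ are $O(h+D+\log(n/\epsilon))$, and the remaining bounds follow from Lemma 5. $\square$

**Corollary 9.** *Networks of expected out-degree at most $d$ can be learned to $\epsilon$-behavioral equivalence with queries of size $O(d+\log(n/\epsilon))$, in time $n^{O(d)}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$. If all edge probabilities are at most $1-c$ for a constant $c>0$, then two suppressions per query suffice and the factor $n^{O(d)}$ improves to $e^{O(d)}$.*

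*Proof.* We use $w_{uv}\le p_{uv}/(1-p_{uv})$. Each agent has at most $2d$ outgoing edges of probability above $1/2$, and its other edges have total rate at most $2d$. So the target is a $(\lfloor2d\rfloor,2d)$-network. Under the additional assumption it is a $(0,d/c)$-network. $\square$

The logarithmic term accounts only for rare large imitations. Since $E|N_z|\le h+D$, each query in Theorem 7 has expected size at most $2h+D+3$. If every agent has at most $h$ outgoing edges, we may take $D=0$, and then no query has size above $2h+3$.

## 5. Limitations of Small Queries

We first show that the numbers of suppressions in Theorems 1 and 7 are nearly the least possible, even for exact queries.

**Theorem 10.** *For every $h\ge0$ there are two $(h,\ln3)$-networks of expected out-degree less than $h+1$ that agree on all experiments with at most $h$ suppressions, but differ by $1/6$ on an experiment with $h+1$ suppressions.*

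*Proof.* Add agents $y_1,\dots,y_h$ to each of the networks $S_1$ and $S_1'$ of Section 2.4. Give probability 1 to the edges $(a_1,y_i)$, $(a_2,y_i)$ and $(y_i,r)$ for each $i$. The other edges leaving any agent have total rate at most $\ln3$ and total probability at most $5/6$.

Let $(A,B)$ be an experiment with $|B|\le h$. If $A$ is empty, both outputs are 0. If $A$ is nonempty and some $y_i$ is not suppressed, both outputs are 1. Otherwise $B=\{y_1,\dots,y_h\}$, and the experiment reduces to one on $S_1$ or $S_1'$ without suppressions. So the networks agree in every case.

Activating $a_2$ while suppressing $a_1,y_1,\dots,y_h$ gives $1/3$ in one network and $1/2$ in the other. $\square$

For $\epsilon<1/12$, it follows that Theorem 1 needs at least $s$ suppressions, and that Theorem 7 needs at least $h+1$ when $D\ge\ln3$.

An experiment of size at most $h+1$ either activates nobody or suppresses at most $h$ agents. Taking $h=d-1$ for an integer $d\ge1$, we see that **no number of exact queries of size at most $d$ can learn all networks of expected out-degree at most $d$.**

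Next we show that the factor $n^{O(h)}e^{O(D)}$ is necessary, even for a learner allowed far more suppressions than ours.

**Theorem 11.** *Let $n=2m+2$, $0\le h\le m$, $2\le D\le m$, $1\le k\le m/2$ and $\epsilon<1/4$. Suppose an algorithm learns every $(h,D)$-network on $n$ agents to $\epsilon$-behavioral equivalence with probability at least $2/3$. If its queries suppress at most $k$ agents, then in the worst case it makes at least*

$$\tfrac16\,(m/k)^h\,e^{D/16}$$

*queries, however many agents it activates.*

*Proof.* The agents are $r$, $u$, and two disjoint sets $Y$ and $Z$ of size $m$. Each agent of $Z$ has an edge to $r$ of probability $1/2$. If $h\ge1$, each agent of $Y$ has an edge to $r$ of probability 1.

Choose a uniformly random set $H\subseteq Y$ of size $h$ and an independent uniform bit $\sigma$. Give $u$ an edge of probability 1 to each agent of $H$, an edge of rate $D/(2m)$ to each agent of $Z$, and an edge of probability $\sigma/2$ to $r$. The result $S_{H,\sigma}$ is an $(h,D)$-network, because $D/2+\ln2\le D$.

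Let $S_0$ be the same network, except that the only edge leaving $u$ goes to $r$ and has probability 1. It does not depend on $H$ or $\sigma$.

Consider a query $(A,B)$ with $|B|\le k$. No edge enters $u$, so if $u\notin A$, the networks $S_0$ and $S_{H,\sigma}$ give the same distribution.

If $u\in A$, then $S_0$ answers 1. The network $S_{H,\sigma}$ can answer 0 only if $H\subseteq B$ and no agent of $Z\setminus B$ lies on an open path from $u$ to $r$. There are at least $m/2$ such agents. Each lies on such a path independently, with probability

$$\tfrac12\big(1-e^{-D/(2m)}\big)\ge\frac{D}{8m}.$$

So the two answers can be coupled to differ with probability at most $\mathbf 1\{H\subseteq B\}\,e^{-D/16}$.

Suppose the algorithm makes at most $q$ queries. Its run against $S_0$ is independent of $H$, so each query in that run has $\Pr[H\subseteq B]\le(k/m)^h$. Hence the runs against $S_0$ and $S_{H,\sigma}$ can be coupled to differ with probability at most $q(k/m)^he^{-D/16}$.

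The hypothesis produced against $S_0$ is independent of $\sigma$, while $S_{H,\sigma}(\{u\},Y\cup Z)=\sigma/2$. So this hypothesis is correct for $S_{H,\sigma}$ with probability at most $1/2$. Therefore

$$\tfrac23\le\tfrac12+q\,(k/m)^he^{-D/16},$$

which gives the bound. $\square$

Thus, for $k\le n^{1-c}$ with constant $c>0$, the number of queries must be $n^{\Omega(h)}e^{\Omega(D)}$. When $h=0$, the networks $S_{H,\sigma}$ have all probabilities at most $1/2$ and expected out-degree at most $D$. So the factor $e^{O(d)}$ in Corollary 9 is necessary as well.

The same proof, with $h=s$, no edges from $u$ to $Z$, and the final experiment $(\{u\},H)$, shows that $(s,\epsilon)$-equivalence requires $\frac16(m/k)^s$ queries. The exponent in Theorem 1 must therefore grow linearly with $s$.

## 6. Linear Threshold Networks

A **linear threshold network** has weights $b_{uv}\ge0$ with $\sum_u b_{uv}\le1$ for each $v$. Each agent draws an independent uniform threshold in $[0,1]$. A free agent becomes active once the total weight of its edges from active agents reaches its threshold. In this model, queries of constant size always suffice.

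**Theorem 12.** *Any linear threshold network can be learned to $\epsilon$-behavioral equivalence in polynomial time from $O(n^{13}\epsilon^{-4}\log(n/\delta))$ nonadaptive queries, each activating one agent and suppressing at most two. With exact queries of the same form, $O(n^3)$ suffice for $\epsilon=0$.*

Like Gupta and Hsu [7], we solve linear equations whose coefficients come from small experiments. Their argument uses the Markov property. The walk that arises here stops when it meets itself, so we need different equations, and we also need them to be stable under noise.

*Proof.* Let each agent $v$ independently open at most one incoming edge, choosing $(u,v)$ with probability $b_{uv}$. Kempe, Kleinberg and Tardos [10] prove that the final active set has the same distribution as the set reachable from the activated agents by open edges. Applying this with $B$ deleted shows that (1) still holds.

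Follow open edges backward from $r$, stopping when there is none or when the next agent would be a repeat. Call the resulting sequence of distinct agents the **trail**. Then $R_B$ is the part of the trail before its first agent in $B$, or the whole trail if there is no such agent. Edges leaving $r$ do not affect the trail, so we omit them.

Fix $u\ne r$. For $x,y\in V-u$, define

$$M_{yx}=\Pr[x\in R_{\{u\}}\text{, and $y$ equals or precedes $x$ on the trail}],$$

$$c_y=\Pr[u\text{ is on the trail and $y$ precedes it}].$$

Also let $\pi_{ux}=\Pr[x\in R_{\{u\}}]=M_{xx}$. For $y\ne r$,

$$M_{yx}=S(\{x\},\{u\})-S(\{x\},\{u,y\}),\qquad c_y=S(\{u\},\emptyset)-S(\{u\},\{y\}).$$

For $y=r$ the same formulas hold without the subtracted terms. So all these quantities, for all $u$, come from $O(n^3)$ fixed experiments of the stated form.

The event defining $M_{yx}$ does not depend on the choice made by $x$. Summing over the agent immediately before $u$ on the trail gives $c=Mb_u$, where $b_u=(b_{ux})_{x\ne u}$.

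Any two distinct agents of $R_{\{u\}}$ appear in exactly one order. Hence, for every real vector $\Delta$,

$$\Delta^{\mathsf T}M\Delta=\tfrac12E\big[\Delta(R_{\{u\}})^2\big]+\tfrac12\sum_x\pi_{ux}\Delta_x^2\ \ge\ \tfrac12\sum_x\pi_{ux}\Delta_x^2. \tag{9}$$

Let $\beta=\epsilon^2/(4n^5)$. Repeating each experiment $O(\beta^{-2}\log(n/\delta))$ times gives, with probability at least $1-\delta$, estimates $\hat M$ and $\hat c$ for every $u$ whose entries are all within $\beta$.

By linear programming, find weights $\hat b\ge0$ such that $\sum_u\hat b_{ux}\le1$ for each $x$ and $\|\hat M\hat b_u-\hat c\|_\infty\le n\beta$ for each $u$. The true weights satisfy these constraints, so a solution exists.

For any solution, $\Delta=\hat b_u-b_u$ satisfies $\|M\Delta\|_\infty\le2n\beta$ and $\|\Delta\|_1\le n$. By (9), $\sum_x\pi_{ux}\Delta_x^2\le4n^2\beta$. Applying the Cauchy–Schwarz inequality and summing over $u$ gives

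$$\sum_{u,x}\pi_{ux}\,|\hat b_{ux}-b_{ux}|\le2n^{5/2}\sqrt\beta=\epsilon. \tag{10}$$

Finally, couple the choices in the two networks maximally, independently for each agent. Then the edge $(u,x)$ is open in exactly one network with probability $|\hat b_{ux}-b_{ux}|$.

If the two trails differ, let $x$ be the last agent of their longest common prefix. One trail continues to some agent $u$ outside that prefix, and $(u,x)$ is open in that network only. Moreover $x\in R_{\{u\}}$ in the target, and this event is independent of both choices at $x$. So (10) bounds the probability that the trails differ. Equal trails give equal outputs in every experiment.

With exact queries, the same argument applies with $\beta=0$. $\square$

## 7. Open Problems

Theorem 1 uses two suppressions to predict experiments that use none. The example $S_1$ shows that activations alone cannot recover the edges, but it does not show that they cannot predict other activations. Can the influence of every set be learned in polynomial time with one suppression, or with none?

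Our upper and lower bounds on query size differ by a constant factor and an additive $O(\log(n/\epsilon))$. The lower bound uses edges of probability 1. We do not know whether exact queries of constant size determine the behavior of every network that has no such edges.

The polynomials in Theorems 1 and 12 have high degree, and we have not tried to optimize them. It would be useful to find the true dependence on $n$ and $\epsilon$.

Finally, imitating an agent relies on the independence of its outgoing edges from the rest of the cascade. This fails in the decreasing cascade model, whose learnability is also raised in [4]. Learning that model from small queries appears to need another idea.
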